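# Difference-in-Differences When Nonresponse Depends on the Change on an Unknown Scale: An Eigenfunction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-period difference-in-differences (DID) when nonresponse depends, through a known link, on the change $g(Y_1)-g(Y_0)$. The scale $g$ is unknown and may vary freely with treatment and covariates. Under a common support condition, every observed-data law is generated by exactly one such mechanism. The average treatment effect on the treated (ATT) is therefore identified without a shadow variable, instrument, refreshment sample or completeness condition. The result is sharp: it holds for the index $\lambda g(Y_1)-g(Y_0)$ if and only if $|\lambda|\le1$. We derive the efficiency bound and an estimator that attains it. With a logistic link, discrete covariates and a monotone scale, an estimator based on the leading eigenvector of a table of counts is efficient without any smoothness assumption.

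## 1 Introduction

DID compares how outcomes change in a treated group and in a comparison group. Under conditional parallel trends, the ATT can be estimated by weighting or by doubly robust methods (Abadie, 2005; Sant'Anna and Zhao, 2020). In survey panels, however, the change itself may drive nonresponse. The post-treatment outcome is then missing not at random (MNAR), and corrections that assume missingness at random (MAR) are biased.

Most remedies bring in outside information. Hirano et al. (2001) and Franguridi et al. (2025) use a refreshment sample, and Shin (2024) uses an instrument for response. Robins, Rotnitzky and Scharfstein (2000) let the analyst fix how response depends on the missing outcome. Ghanem et al. (2022) instead restrict the outcomes by a changes-in-changes model. Another line of work uses a shadow variable, which predicts the outcome but is excluded from the response mechanism. It leads to an integral equation of the first kind and requires completeness or a related range condition (d'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023; Miao et al., 2024). Inference also deteriorates when the shadow variable is weak (Bücker, 2026).

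Li and Mu (2026) bring shadow variables to DID. In their working model, the odds of nonresponse are proportional to $\exp(-\gamma\Delta Y)$, and in their application $\Delta Y$ is the change in $\log(1+\text{debt})$. The analyst's transformation thus becomes an assumption about how households behave. Households might instead react to the change in debt itself, or to crossing a threshold. What is identified if response depends on the change, but on a scale that the analyst does not know?

In this paper, we show that the whole scale is identified, and that the shadow variable is not needed. Because the same unknown function appears at both dates, the identifying equation is a fixed-point equation. It has a unique solution that depends stably on the data. To our knowledge, this has not been noticed before. It gives an MNAR model that, like MAR, is just identified from the panel alone, although its dependence on the missing outcome is an unknown function. We also determine how far the result extends and construct efficient estimators.

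The closest model is that of Little (1994), in which two normal outcomes affect response through a known linear combination. Diggle and Kenward (1994) also fit parametric dropout models that involve the increment. Our results need neither a parametric outcome law nor a known scale. The mathematical idea comes from asset pricing, where positive eigenfunctions identify discount factors (Hansen and Scheinkman, 2009; Ross, 2015; Christensen, 2017; Escanciano et al., 2021). Our contraction argument is of the type used by Birkhoff (1957) and White (1963).

## 2 Setup

Let $Y_0$ and $Y_1$ be the outcomes before and after treatment, and let $\Delta Y=Y_1-Y_0$. Let $D$ be a binary treatment, $X$ the covariates, and $W=(D,X)$. The indicator $R$ equals one when $Y_1$ is reported. We observe $n$ independent copies of $(W,Y_0,R,RY_1)$. The target is $\tau=\mathbb E[Y_1(1)-Y_1(0)\mid D=1]$. Write $\pi(X)=\Pr(D=1\mid X)$.

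**Assumption 1 (DID Design).**

(i) $Y_1=Y_1(D)$ and $Y_0=Y_0(0)$.

(ii) $\mathbb E[Y_1(0)-Y_0\mid D,X]$ does not depend on $D$.

(iii) $\Pr(D=1)>0$, and $\pi(X)\le1-\varepsilon$ for some $\varepsilon>0$.

With $\theta(w)=\mathbb E[\Delta Y\mid W=w]$, Assumption 1 gives
$$\tau=\mathbb E[\theta(1,X)-\theta(0,X)\mid D=1].\tag{1}$$

**Assumption 2 (Change on an Unknown Scale).** For unknown bounded measurable functions $a$ and $g$,
$$\frac{\Pr(R=0\mid Y_0,Y_1,W)}{\Pr(R=1\mid Y_0,Y_1,W)}=\Lambda(k),\qquad k=a(W)+\lambda g(Y_1,W)-g(Y_0,W).\tag{2}$$
The constant $\lambda$ is known. The link $\Lambda:\mathbb R\to(0,\infty)$ is known and twice continuously differentiable, and $(\log\Lambda)'\ge\kappa>0$.

The logistic link $\Lambda=\exp$ qualifies, as do the probit and complementary log-log links. Our main case is $\lambda=1$, where only the change matters. The case $\lambda=0$ is MAR given $(Y_0,W)$. After rescaling $g$, the limit $\lambda\to\infty$ gives response that depends on the level $Y_1$ alone, as in Hausman and Wise (1979).

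Let $\nu$ be a nondegenerate probability measure with compact support $\mathcal Y\subset\mathbb R$. It may be continuous, discrete or mixed. Put $r(y,w)=\Pr(R=1\mid Y_0=y,W=w)$.

**Assumption 3 (Common Support).** Given $W=w$, $Y_0$ has a $\nu$-density $f(y\mid w)$. Given $R=1$, $Y_0=y$ and $W=w$, $Y_1$ has a $\nu$-density $p(y'\mid y,w)$. For some $\varepsilon>0$, both densities lie in $[\varepsilon,1/\varepsilon]$, and $\varepsilon\le r\le1-\varepsilon$.

Assumption 3 concerns observables only and contains no relevance condition. It allows $Y_1$ to be independent of $Y_0$ and of every covariate. We normalize $\int g(y,w)\,d\nu(y)=0$ and often suppress $w$.

**Remark 1.** The working model of Li and Mu (2026) corresponds to $\lambda=1$, $\Lambda=\exp$ and $g(y)=-\gamma y$, with the shadow variable excluded from $a$. We drop both the linearity and the exclusion. In exchange, (2) conditions on both outcomes, whereas they condition on $\Delta Y$ only. Their nonparametric result also allows an arbitrary link, at the cost of completeness. Neither set of assumptions contains the other.

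## 3 Identifiability, Identification and Estimation

Equation (2) implies $\mathbb E[R\Lambda(k)\mid Y_0,W]=\Pr(R=0\mid Y_0,W)$. In terms of the observed odds $o=(1-r)/r$,
$$\int\Lambda\{a+\lambda g(y')-g(y)\}\,p(y'\mid y)\,d\nu(y')=o(y).\tag{3}$$
Any solution determines the transition density of nonrespondents,
$$p_0(y'\mid y)=\Lambda\{k(y,y')\}\,p(y'\mid y)/o(y).\tag{4}$$
For bounded $g$, define $Tg(y)$ as the unique $t$ such that
$$\int\Lambda\{\lambda g(y')-t\}\,p(y'\mid y)\,d\nu(y')=o(y).$$

**Theorem 1.** Fix $\nu$ and $\Lambda$.

(i) Let $|\lambda|\le1$. Every observed-data law satisfying Assumption 3 is generated by exactly one law of $(W,Y_0,Y_1,R)$ satisfying Assumption 2. Starting from zero, the iteration $g\leftarrow Tg-\int Tg\,d\nu$ converges uniformly and geometrically to its scale $g$, and $a=-\int Tg\,d\nu$.

(ii) Let $|\lambda|>1$. There are two laws satisfying Assumptions 1–3, both with affine $g$, that have the same observed-data law and different ATTs.

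The proof is in Appendix A.1. The pure change model thus gives the missing outcome the largest weight for which identification always holds.

For $\lambda=1$ and the logistic link, put $\phi=\exp(g)$. Equation (3) becomes
$$\frac{\mathbb E[R\,\phi(Y_1)\mid Y_0=y]}{\Pr(R=0\mid Y_0=y)}=\exp(-a)\,\phi(y).\tag{5}$$
The scale is the logarithm of the positive eigenfunction of an observable operator, and the eigenvalue gives the intercept.

**Remark 2.** The family indexed by $\lambda$ is not an arbitrary choice. Hirano et al. (2001) consider all additive indices $k_0(y)+k_1(y')$. Let $\mathcal Y$ be finite, and consider linear subspaces of these indices that contain the constants and are unchanged when the outcome is relabeled. Modulo constants, the additive indices form two copies of the standard representation of the symmetric group, which is absolutely irreducible. By Schur's lemma, the only such subspaces other than the constants and the whole space are the models (2) and their limit $\lambda=\infty$.

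For unbounded outcomes, a stability condition replaces the bounds. Call a solution of (3) *stable* if the transition density (4) has an invariant probability density. This is a form of mean reversion. It does not require $Y_0$ and $Y_1$ to have the same distribution.

**Proposition 1.** Let $\lambda=1$ and $\Lambda=\exp$. Let $\nu$ be any $\sigma$-finite measure on $\mathbb R$, and suppose only that $f,p>0$ and $0<r<1$. Among all real-valued measurable $g$, Equation (3) has at most one stable solution, up to null sets and an additive constant in $g$.

**Example 1.** Suppose that $Y_1\mid Y_0=y,R=1\sim\mathcal N(m+\rho y,\sigma^2)$ and $\log o(y)=b_0+b_1y$. Substituting $g(y)=-\gamma y$ into (5) gives
$$\gamma(1-\rho)=b_1.$$
The nonrespondents' transition law is $\mathcal N(m-\gamma\sigma^2+\rho y,\sigma^2)$. If $|\rho|<1$, this solution is stable, and no other scale gives a stable solution. If $\rho=1$ and $b_1=0$, every $\gamma$ fits. Outside information is therefore still needed when the change is independent of the baseline level, as it is given covariates in the simulation design of Li and Mu (2026).

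### 3.1 Identification

From now on $\lambda=1$. Let $\theta^{\mathrm{MAR}}(w)=\mathbb E[\mathbb E(\Delta Y\mid R=1,Y_0,W)\mid W=w]$.

**Proposition 2.** Let Assumptions 1–3 hold.

(i) With $k$ given by Theorem 1,
$$\tau=\frac1{\Pr(D=1)}\,\mathbb E\left[\frac{D-\pi(X)}{1-\pi(X)}\,R\{1+\Lambda(k)\}\,\Delta Y\right].$$

(ii) Suppose that $p(\cdot\mid y,w)$ is stochastically nondecreasing in $y$. If $r(\cdot,w)$ is nondecreasing, then $g(\cdot,w)$ is nondecreasing and $\theta(w)\ge\theta^{\mathrm{MAR}}(w)$. If $r(\cdot,w)$ is nonincreasing, both conclusions reverse.

The response weights in (i) are unchanged by any strictly increasing transformation of the outcome. Part (ii) uses observables to sign the bias of the MAR correction in each stratum, and the sign is the same for every link.

### 3.2 Estimation

Define $h(y,w)$ by requiring that
$$\mathbb E\big[R\Lambda'(k)\{\Delta Y-h(Y_0,W)\}\{c+s(Y_1)-s(Y_0)\}\mid W\big]=0\tag{6}$$
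for all constants $c$ and bounded functions $s$. Equivalently, $\{y'-y-h(y)\}\,frp\,\Lambda'(k)$ has total integral zero and equal marginals in $y$ and $y'$. This is a linear integral equation of the second kind. Put
$$\Gamma=h+R\{1+\Lambda(k)\}(\Delta Y-h),\qquad \Psi=\frac{D-\pi(X)}{1-\pi(X)}\{\Gamma-\theta(0,X)\},\qquad \psi=\frac{\Psi-D\tau}{\Pr(D=1)}.$$

**Step 1:** Split the sample into a fixed number of equal folds. For each fold, use the remaining data to estimate $(\pi,f,r,p)$. The estimates $\hat f$ and $\hat p$ must be densities, and all four must obey the bounds in Assumptions 1 and 3 for some fixed $\varepsilon$.

**Step 2:** Compute $\hat k$ from the estimated law by the iteration in Theorem 1.

**Step 3:** Compute $\hat h$ and $\hat\theta$ under the same law, and evaluate $\hat\Psi_i$ on the fold.

**Step 4:** Set $\hat\tau=\sum_i\hat\Psi_i/\sum_iD_i$ and $\hat V=n\sum_i(\hat\Psi_i-D_i\hat\tau)^2/(\sum_iD_i)^2$.

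Let $\|\cdot\|$ denote the norm of $L^2(\nu)$ or $L^2(\nu\otimes\nu)$ at a fixed $w$. Let $d_n^2$ be the maximum over folds of
$$\mathbb E_W\big[(\hat\pi-\pi)^2+\|\hat f-f\|^2+\|\hat r-r\|^2+\|\hat p-p\|^2\big].$$

**Theorem 2.** Under Assumptions 1–3, Equation (6) has a unique bounded solution, and $\psi$ is the efficient influence function of $\tau$. If $d_n=o_p(1)$, then $\hat V\to_p\mathbb E\psi^2$. If $d_n=o_p(n^{-1/4})$, then
$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i\psi_i+o_p(1)\xrightarrow{d}\mathcal N(0,\mathbb E\psi^2).$$

This is the usual rate requirement for cross-fitting (Chernozhukov et al., 2018). Here it is imposed only on regressions and densities of observed variables. Solving (3) and (6) costs nothing in rate and needs no regularization.

### 3.3 Estimation Without Smoothness

Suppose that the link is logistic and that $X$ takes finitely many values. Choose a resolution $J=J_n$ and a nonrandom partition of $\mathcal Y$ into intervals $B_j$, called cells. Every cell must have $\nu(B_j)\ge1/J$. Every cell that is not a single point must have $\nu(B_j)\le C/J$, for a fixed $C$.

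Carry out Steps 1–3 within each stratum $w$, of size $n_w$. We write $i\in j$ when $Y_{i0}\in B_j$.

**Step 1:** Count the respondents $A_{jl}$ who move from $B_j$ to $B_l$, and the nonrespondents $N_j$ who start in $B_j$.

**Step 2:** Let $\hat\phi$ be a nonnegative right eigenvector of the matrix $[A_{jl}/(N_j+1)]$ for its spectral radius. Regard $\hat\phi$ as a step function.

**Step 3:** For $i\in j$, put $v_i=R_i\hat\phi(Y_{i1})/\sum_{i'\in j}R_{i'}\hat\phi(Y_{i'1})$, with $0/0=0$. Compute
$$\hat\mu_j=\sum_{i\in j}v_i\Delta Y_i,\qquad \hat b_j=\sum_{i\in j}v_i^2(\Delta Y_i-\hat\mu_j),$$
$$\tilde\theta(w)=\frac1{n_w}\Big\{\sum_iR_i\Delta Y_i+\sum_jN_j(\hat\mu_j+\hat b_j)\Big\}.$$

**Step 4:** Set $\tilde\tau=\sum_iD_i\{\tilde\theta(1,X_i)-\tilde\theta(0,X_i)\}/\sum_iD_i$.

**Theorem 3.** In this setting, let Assumptions 1–3 hold, and let each $g(\cdot,w)$ be monotone or, more generally, of bounded variation. If $J/\sqrt n\to\infty$ and $J\log n=o(n^{2/3})$, then
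$$\sqrt n(\tilde\tau-\tau)=n^{-1/2}\sum_i\psi_i+o_p(1).$$

One may take $J=n^{3/5}$. The scale may jump, and $f$, $r$ and $p$ need only be measurable. Fine cells make the approximation bias, of order $1/J$, negligible, but they create a bias of order $J/n$. That bias is removed by the added one in Step 2 and by the ratio correction $\hat b_j$, which is of the kind studied by Tin (1965). For standard errors one can use $\hat V$, which needs only consistent first steps.

## 4 Numerical Example

Let $\mathcal Y=\{0,1,2\}$, with no covariates and a logistic link. The treated population has the following frequencies.

| | Respondents with $Y_1=0,1,2$ | Nonrespondents | Recovered nonrespondents with $Y_1=0,1,2$ |
|---|---|---|---|
| $Y_0=0$ | 600, 200, 200 | 240 | 60, 80, 100 |
| $Y_0=1$ | 200, 600, 200 | 90 | 5, 60, 25 |
| $Y_0=2$ | 200, 200, 600 | 80 | 4, 16, 60 |

The operator in (5) has eigenvector $\phi=(1,4,5)$ and eigenvalue $10$, which gives the last column. The scale $\log\phi$ is not linear, so no linear scale fits these frequencies.

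Let the comparison group have the same respondents and 100 nonrespondents in each row. Its mean change is then zero, and $\tau=276/3410\approx0.081$. Complete-case DID gives $0$, and the MAR correction gives $96/3410\approx0.028$. Treating $Y_0$ as a shadow variable for $Y_1$ gives no valid answer, because it requires nonresponse odds of $-0.005$ at $Y_1=2$.

## 5 Conclusion

When nonresponse is driven by the change in the outcome, the analyst does not need to know the scale of that change. Under common support, the baseline outcome determines the scale, and the ATT can be estimated efficiently without a shadow variable.

Because the model fits every observed-data law satisfying Assumption 3, it cannot be tested, just as MAR cannot. Varying the link and $\lambda\in[0,1]$ gives a sensitivity analysis in which every specification fits the data exactly. Common support excludes treatments that move outcomes beyond their baseline range. We have not studied estimation with unbounded outcomes or finite-sample performance.

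## References

Abadie, A. (2005). Semiparametric difference-in-differences estimators. *Review of Economic Studies* 72.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS* 85.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Christensen, T. (2017). Nonparametric stochastic discount factor decomposition. *Econometrica* 85.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Diggle, P., and M. Kenward (1994). Informative drop-out in longitudinal data analysis. *Applied Statistics* 43.

Escanciano, J. C., S. Hoderlein, A. Lewbel, O. Linton and S. Srisuma (2021). Nonparametric Euler equation identification and estimation. *Econometric Theory* 37.

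Franguridi, G., J. Hahn, P. Hoonhout, A. Kapteyn and G. Ridder (2025). Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Ghanem, D., S. Hirshleifer, D. Kédagni and K. Ortiz-Becerra (2022). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Hansen, L. P., and J. Scheinkman (2009). Long-term risk: an operator approach. *Econometrica* 77.

Hausman, J., and D. Wise (1979). Attrition bias in experimental and panel data. *Econometrica* 47.

Hirano, K., G. Imbens, G. Ridder and D. Rubin (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica* 69.

Li, J., and D. Mu (2026). Semiparametric difference-in-differences estimation with missing not at random data: a shadow variable approach. arXiv:2606.08474.

Li, W., W. Miao and E. Tchetgen Tchetgen (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *JRSS B* 85.

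Little, R. (1994). A class of pattern-mixture models for normal incomplete data. *Biometrika* 81.

Miao, W., L. Liu, Y. Li, E. Tchetgen Tchetgen and Z. Geng (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science* 1.

Robins, J., A. Rotnitzky and D. Scharfstein (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer.

Ross, S. (2015). The recovery theorem. *Journal of Finance* 70.

Sant'Anna, P., and J. Zhao (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219.

Shin, S. (2024). Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.

Tin, M. (1965). Comparison of some ratio estimators. *JASA* 60.

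Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

White, D. J. (1963). Dynamic programming, Markov chains, and the method of successive approximations. *Journal of Mathematical Analysis and Applications* 6.

## Appendix

Unless stated otherwise, integrals, norms and inner products are taken with respect to $\nu$. We write $\operatorname{osc}s=\sup s-\inf s$. A kernel $S$ acts by $Ss(y)=\int S(y,y')s(y')\,d\nu(y')$.

### A.1 Proof of Theorem 1

**(i)** Fix $w$. For $u\ge0$ we have $\Lambda(t+u)\ge e^{\kappa u}\Lambda(t)$, so $Tg$ is well defined.

*The range of $T$.* Let $F(t)=\int\Lambda(\lambda g-t)$. Since $p$ and $o$ lie in $[\varepsilon,1/\varepsilon]$, we have $F(Tg(y))\in[\varepsilon^2,\varepsilon^{-2}]$ for every $y$. Also $F(t+u)\le e^{-\kappa u}F(t)$ for $u\ge0$. Hence, for every bounded $g$,
$$\operatorname{osc}Tg\le L_0:=4\kappa^{-1}\log(1/\varepsilon).$$
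For any $L\ge L_0$, the map $g\mapsto Tg-\int Tg$ therefore preserves
$$\mathcal B_L=\Big\{g:\int g=0,\ \operatorname{osc}g\le L\Big\}.$$
This set is complete under the norm $\operatorname{osc}$.

*Contraction.* Let $g\in\mathcal B_L$. The number $o(y)$ is an average over $y'$ of $\Lambda\{\lambda g(y')-Tg(y)\}$, and the argument oscillates by at most $L$. The argument thus lies within $L$ of $\Lambda^{-1}(o(y))$, and so in a compact interval $I$ that depends only on $(\varepsilon,\Lambda,L)$.

Subtract the equations defining $Tg$ and $T\tilde g$ for $g,\tilde g\in\mathcal B_L$. This gives
$$T\tilde g-Tg=\lambda S(\tilde g-g),$$
where $S(y,\cdot)$ is the probability density proportional to $p(\cdot\mid y)$ times a secant slope of $\Lambda$ on $I$. Thus $S\ge\eta:=\varepsilon\min_I\Lambda'/\max_I\Lambda'$. The kernel $S-\eta$ is nonnegative with row integrals $1-\eta$, so
$$\operatorname{osc}(T\tilde g-Tg)\le(1-\eta)\operatorname{osc}(\tilde g-g).$$
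Banach's theorem gives a unique fixed point in each $\mathcal B_L$, with geometric convergence. The iterates are jointly measurable in $(y,w)$, so their limit is too. Moreover, $a$, $g$ and $k$ are bounded by constants that depend only on $(\varepsilon,\Lambda)$.

*Uniqueness and existence.* Equation (3) says that $g=Tg+a$. A bounded normalized solution that holds almost everywhere becomes a fixed point after a change on a null set. It lies in some $\mathcal B_L$, so it is unique. By (4), the full-data law is unique as well. Conversely, (3) makes (4) a probability density. Assigning this density to nonrespondents reproduces the observed law, and Bayes' rule gives (2).

**(ii)** Let $g$ be the increasing affine function that maps the endpoints of $\mathcal Y$ to $\pm1$. Put $k=\lambda g(y')-g(y)$ and $b=(|\lambda|-1)/2$. The sets $A_\pm=\{y':\pm\lambda g(y')>1+b\}$ have positive measure. For every $y$, we have $k>b$ on $A_+$ and $k<-b$ on $A_-$.

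Let $p_\pm=(1-t)1_{A_\pm}/\nu(A_\pm)+t$. For small $t>0$ and all $y$,
$$\int\Lambda(k)p_-<\Lambda(0)<\int\Lambda(k)p_+.$$
Let $p(\cdot\mid y)$ be the mixture of $p_+$ and $p_-$ for which $\int\Lambda(k)p=\Lambda(0)$. Take $o\equiv\Lambda(0)$ and $f\equiv1$. Assumption 3 holds, and both $k$ and the zero index solve (3).

Since $\Lambda(k)$ is strictly monotone in $y'$, the two solutions give different means of $Y_1$. Give both groups this observed law. Use the zero index in the comparison group and either index in the treated group. Setting $Y_1(0)=Y_0+\theta(0,X)$ for treated units satisfies Assumption 1, and the two ATTs differ. ∎

### A.2 Proof of Proposition 1

We adapt the uniqueness argument of Hansen and Scheinkman (2009). Take two stable solutions, labeled so that $\tilde a\ge a$. Let $P_0$ be the kernel (4) of $(a,g)$, and let $u=\exp(\tilde g-g)$. Equation (3) gives $P_0u=e^{a-\tilde a}u\le u$.

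The function $\varphi(t)=t/(1+t)$ is bounded, increasing and strictly concave. By Jensen's inequality,
$$P_0\varphi(u)\le\varphi(P_0u)\le\varphi(u).$$
The two ends have the same integral against the invariant density, so equality holds on a set of positive measure. Since $p_0>0$, equality in Jensen's inequality forces $u$ to be constant almost everywhere. Then $\tilde a=a$. ∎

### A.3 Proof of Proposition 2

For (i), note that $\mathbb E[R\{1+\Lambda(k)\}\mid Y_0,Y_1,W]=1$. The expectation in (i) therefore equals $\mathbb E[\pi(X)\{\theta(1,X)-\theta(0,X)\}]$. Now apply (1).

For (ii), let $r$ and $g$ be nondecreasing. Then $\int\Lambda\{g(y')-t\}p(y'\mid y)\,d\nu(y')$ is nondecreasing in $y$ and decreasing in $t$, while $o$ is nonincreasing. Hence $Tg$ is nondecreasing. Iterating from zero shows that the solution is nondecreasing. By (4), $p_0$ is a nondecreasing tilt of $p$, so its mean is at least that of $p$. The other case is symmetric. ∎

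### A.4 A Linear Equation

We use the following standard fact about the Poisson equation.

**Lemma 1.** Let $S$ be a transition density with values in $[\eta,1/\eta]$, where $0<\eta<1$. For each $x\in L^1$, exactly one pair $(c,s)\in\mathbb R\times L^1$ satisfies
$$s-Ss-c=x,\qquad \int s=0.$$
It has the form $s=x+Hx$ and $c=\langle\chi,x\rangle$, where the kernel $H$ and the function $\chi$ are bounded by constants depending only on $\eta$.

*Proof.* Let $S_0$ have kernel $S-\eta$. The kernel of $S_0^t$ lies in $[0,(1-\eta)^{t-1}/\eta]$, so $G=\sum_{t\ge1}S_0^t$ has its kernel in $[0,\eta^{-2}]$. When $\int s=0$, we have $Ss=S_0s$. The equation is then equivalent to $s=(I+G)x+c/\eta$. The constraint $\int s=0$ holds exactly when $c=-\eta\int(I+G)x$. ∎

### A.5 Proof of Theorem 2

Constants implicit in $\lesssim$ depend only on $\varepsilon$, $\Lambda$ and $\mathcal Y$.

*Existence of $h$.* Fix $w$. Put $m=frp\Lambda'(k)$, $\bar m(y)=\int m(y,y')\,d\nu(y')$ and $S=m/\bar m$. For $x\in L^1$, take $(c,s)$ from Lemma 1 and put $\ell_x=c+s(y')-s(y)$. The test functions in (6) are the $\ell_x$ with $x$ bounded. For bounded $h$,
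$$\iint m\,h(y)\,\ell_x=-\langle\bar mh,x\rangle.\tag{7}$$
The map $x\mapsto\iint m\,(y'-y)\,\ell_x$ is a bounded linear functional on $L^1$. It therefore equals $-\langle\bar mh,x\rangle$ for exactly one $h$, and $\|h\|_\infty\lesssim1$. This is (6). The series in Lemma 1 shows that $h$ is measurable in $w$.

*Stability.* Let tildes denote quantities computed from a second law that obeys the same bounds. Put
$$d(w)^2=\|\tilde f-f\|^2+\|\tilde r-r\|^2+\|\tilde p-p\|^2.$$
By (3),
$$\int\{\Lambda(\tilde k)-\Lambda(k)\}p\,d\nu(y')=\tilde o-o-\int\Lambda(\tilde k)(\tilde p-p)\,d\nu(y').$$
The right side has norm $\lesssim d$. Using secant slopes, the left side equals $c+S's-s$ times a function bounded away from zero. Here $c=\tilde a-a$, $s=\tilde g-g$, and $S'$ satisfies the hypothesis of Lemma 1. Hence $\|\tilde k-k\|\lesssim d$. It follows that $\|\tilde m-m\|+|\tilde\theta-\theta|\lesssim d$.

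Equation (6) under the two laws gives
$$\iint m(\tilde h-h)\ell_x=\iint(\tilde m-m)(y'-y-\tilde h)\ell_x.$$
Taking $x=\tilde h-h$ and using (7) yields $\|\tilde h-h\|\lesssim d$.

*The remainder.* For any bounded $\tilde h$,
$$\mathbb E[\tilde\Gamma\mid W]-\theta(W)=\mathbb E\big[R\{\Lambda(\tilde k)-\Lambda(k)\}(\Delta Y-\tilde h)\mid W\big].$$
Expand $\Lambda$ and apply (6) with test function $\tilde k-k$. The right side becomes
$$\mathbb E[R\Lambda'(k)(\tilde k-k)(h-\tilde h)\mid W]+O(\|\tilde k-k\|^2)=O(d(W)^2).$$
Direct calculation gives
$$\mathbb E[\tilde\Psi-D\tau]=\mathbb E\Big[\frac{D-\tilde\pi}{1-\tilde\pi}\{\tilde\Gamma-\theta(W)\}\Big]+\mathbb E\Big[\frac{\pi-\tilde\pi}{1-\tilde\pi}\{\theta(0,X)-\tilde\theta(0,X)\}\Big].$$
Overlap implies $\mathbb E\,d(0,X)^2\le\mathbb E\,d(W)^2/\varepsilon$. Therefore
$$|\mathbb E[\tilde\Psi-D\tau]|+\mathbb E(\tilde\Psi-\Psi)^2\lesssim\mathbb E[d(W)^2+(\tilde\pi-\pi)^2].\tag{8}$$

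*The estimator.* Condition on the data outside each fold, and apply (8) and Chebyshev's inequality. This gives
$$n^{-1}\sum_i(\hat\Psi_i-\Psi_i)=O_p(d_n^2+d_n/\sqrt n),\qquad n^{-1}\sum_i(\hat\Psi_i-\Psi_i)^2=O_p(d_n^2).$$
The claims about $\hat\tau$ and $\hat V$ follow.

*Efficiency.* Let $P$ be the observed law, and let $dP_t=(1+t\sigma)\,dP$, where $\sigma$ is any bounded mean-zero function of the observed data. For small $t$, the law $P_t$ obeys the bounds with $\varepsilon/2$, and its components differ from those of $P$ by $O(t)$ uniformly. By Theorem 1, $P_t$ belongs to the model, with $Y_1(0)$ completed as in A.1.

Apply (8) with $P_t$ as the true law and $P$ as the second law. This gives $\tau(P_t)-\tau(P)=t\,\mathbb E[\psi\sigma]+O(t^2)$. The scores $\sigma$ are dense in the mean-zero subspace of $L^2(P)$. Hence $\psi$ is the only influence function, and it is efficient. ∎

### A.6 Proof of Theorem 3

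Condition on the $W_i$ and work in one stratum. Its size is of the same order as the sample size, and we denote it by $n$. Let $\mathbb P_n$ be the sample mean in the stratum. It suffices to show that
$$\tilde\theta=\mathbb P_n\Gamma+o_p(n^{-1/2}),\tag{9}$$
because the delta method over the finitely many strata then gives $\psi$.

Put $\delta=(J\log n/n)^{1/2}$. The conditions on $J$ imply
$$1/J+\delta^3+\sqrt J/n=o(n^{-1/2}),\qquad n^{-1/2}=o(\delta^2).$$
Vectors indexed by cells are identified with step functions, and products of vectors are pointwise. Remainders are measured in $L^2(\nu)$ unless stated otherwise. Write $\nu_j=\nu(B_j)$. There are at most $J$ cells.

**Step 1: Discretization.** Let $\mathbb E_j$ denote expectation given $Y_0\in B_j$, and put $q_j=\mathbb E_j[1-R]$. Define
$$\bar\phi_j=\mathbb E_j[\phi(Y_0)\mid R=0],\qquad \omega=\exp(a)\,\bar\phi(Y_1)/\bar\phi(Y_0).$$
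Bounded variation gives $\|\phi-\bar\phi\|_1\lesssim1/J$. By (5), uniformly in $j$,
$$\mathbb E_j[R\omega]=q_j+O(1/J),\qquad \mathbb E[R|\omega-\exp(k)|]\lesssim1/J.\tag{10}$$
Let $\mu_j=\mathbb E_j[R\omega\Delta Y]/\mathbb E_j[R\omega]$. For a unit that starts in $B_j$, put
$$\zeta=R\omega(\Delta Y-\mu_j),\qquad \xi=R\omega-(1-R).$$
Define operators on step functions by
$$(Qs)_j=\frac{\mathbb E_j[R\omega\,s(Y_1)]}{\mathbb E_j[R\omega]},\qquad(\hat Qs)_j=\frac{\sum_{i\in j}R_i\omega_i\,s(Y_{i1})}{N_j+1}.$$
Define $M$ and $\hat M$ in the same way, with $\zeta$ replacing $R\omega$ in the numerators. Then $Q$ satisfies the hypothesis of Lemma 1 uniformly in $n$. The operator $M$ has a bounded kernel, and $M1=0$.

**Step 2: Sampling error.** Let $n_j$ count the units that start in $B_j$. By Chernoff's bound, $n_j=n\Pr(Y_0\in B_j)\{1+O(\delta)\}$ uniformly in $j$, with probability tending to one. In Steps 2–5 we condition on the starting cells and work on this event. Units in different cells are then independent.

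If $B$ is binomial with parameters $m-1$ and $q$, then $\mathbb E(1+B)^{-1}=\{1-(1-q)^m\}/(mq)$. Row $j$ of $\mathbb E\hat Q$ is therefore row $j$ of $Q$ multiplied by
$$\{1-(1-q_j)^{n_j}\}\,\mathbb E_j[R\omega]/q_j=1+O(1/J).$$
The same holds for $\hat M$. In operator norm,
$$\hat Q=Q+E+O(1/J),\qquad \hat M=M+F+O(1/J),$$
where $E=\hat Q-\mathbb E\hat Q$ and $F=\hat M-\mathbb E\hat M$. Put $e=E1$ and $z=F1=\hat M1$. We need three bounds.

*(a) Norms.* We have
$$\|e\|_\infty+\|z\|_\infty+\max_j\Big|\frac{N_j+1}{n_jq_j}-1\Big|+\|E\|+\|F\|=O_p(\delta).$$
Hoeffding's inequality and a union bound control the first three terms.

For the operator norms, we use Theorem 1.6 of Tropp (2012). Let $U_i$ be independent centered $m\times m$ matrices with $\|U_i\|\le b$. If $\|\sum\mathbb EU_iU_i^\top\|$ and $\|\sum\mathbb EU_i^\top U_i\|$ are at most $\sigma^2$, then
$$\Pr\Big(\Big\|\sum U_i\Big\|\ge y\Big)\le2m\exp\{-y^2/(2\sigma^2+2by/3)\}.$$
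Replace $N_j+1$ by $n_jq_j$, which rescales the rows by $1+O_p(\delta)$. In the orthonormal basis $1_{B_j}/\sqrt{\nu_j}$, a unit in cell $j$ then contributes at most one entry. This entry falls in column $l$ with probability $O(\nu_l)$ and has size $O\{1/(n\sqrt{\nu_j\nu_l})\}$. Hence $b$ and $\sigma^2$ are both $O(J/n)$, which proves (a).

*(b) Linear forms.* For nonrandom $s$,
$$\mathbb E(Es)_j^2+\mathbb E(Fs)_j^2\lesssim\|s\|^2/(n\nu_j).\tag{11}$$
To see this, condition on the $R_i$. The conditional variance of $(\hat Qs)_j$ or $(\hat Ms)_j$ is $\lesssim n_j\|s\|^2/(N_j+1)^2$. The conditional mean is $(n_j-N_j)/(N_j+1)$ times a constant of order $\|s\|$. Binomial tail bounds give $\mathbb E(N_j+1)^{-2}\lesssim n_j^{-2}$ and $\operatorname{Var}\{(n_j+1)/(N_j+1)\}\lesssim1/n_j$, which proves (11).

Since the $e_j$ are independent and centered, it follows that $\|Ge\|=O_p(n^{-1/2})$ for any nonrandom $G$ with bounded kernel.

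*(c) Quadratic forms.* For bounded nonrandom $\alpha$,
$$|\langle\alpha,Ee\rangle|+|\langle\alpha,Fe\rangle|=O_p(\sqrt J/n).$$
Indeed, write the first form as $\sum_{j,l}\nu_j\alpha_jE_{jl}e_l$. By (11), the diagonal terms have total absolute mean $\lesssim\sum_j\sqrt{\nu_j}/n\le\sqrt J/n$. Each off-diagonal term has mean zero and variance $\lesssim\nu_j/n^2$. It is uncorrelated with every other off-diagonal term except the one with $j$ and $l$ exchanged. Their sum thus has variance $\lesssim J/n^2$. The same argument applies to $F$.

**Step 3: The eigenvector.** Let $u=\hat\phi/\bar\phi$, normalized so that $\int u=1$, and put $s=u-1$. The matrix $\hat Q$ is similar to $\exp(a)[A_{jl}/(N_j+1)]$. Thus $\hat Qu=(1-c)u$, where $1-c$ is the spectral radius of $\hat Q$. This lies between the smallest and largest row sums, so $c=O_p(\delta)$.

Since $u\ge0$ and $\int u=1$, we have $\|Qu\|_\infty\lesssim1$. The inequality $(1-c)\|u\|\le\|Qu\|+\|\hat Q-Q\|\|u\|$ then gives $\|u\|=O_p(1)$. The eigenvector equation reads
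$$s-Qs-c=x,\qquad x=e+Es+cs+O_p(1/J).$$
By Lemma 1, $s=x+Hx$ and $c=\langle\chi,x\rangle$. By (a), $\|x\|=O_p(\delta)$. Hence $\|s\|=O_p(\delta)$, and so $x=e+O_p(\delta^2)$. Applying (b) and substituting once more,
$$s=e+O_p(\delta^2),\qquad c=O_p(\delta^2),\qquad x=e+Ee+o_p(n^{-1/2}).\tag{12}$$
Consequently,
$$\hat Qu=1+e+O_p(\delta^2),\qquad \hat Mu=z+Ms+Fe+o_p(n^{-1/2}),\tag{13}$$
and $\|Ms\|+\|Fe\|=O_p(\delta^2)$.

**Step 4: The cell means.** The vector $t=\hat\mu-\mu$ is bounded and satisfies $t=\hat Mu-t(\hat Qu-1)$. This also holds in cells whose weights all vanish. By (13), $\|t\|=O_p(\delta)$. Substituting again and using $\|e\|_\infty=O_p(\delta)$ gives $t=z+O_p(\delta^2)$. By the Cauchy–Schwarz inequality,
$$t=z-ze+Ms+Fe+o_p(n^{-1/2})\quad\text{in }L^1.\tag{14}$$

We next show that $\hat b$ offsets $ze$. Put $b_j=(n_jq_j)^{-2}\sum_{i\in j}\zeta_i\xi_i$, and note that
$$\zeta_i\xi_i=R_i\omega_i^2(\Delta Y_i-\mu_j),\qquad v_i=\frac{R_i\omega_iu(Y_{i1})}{(N_j+1)(\hat Qu)_j}.$$
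By (a) and (13), the cells with $|(\hat Qu)_j-1|>1/2$ have total mass $O_p(\delta^4)$, and $\hat b$ and $b$ are bounded there. Uniformly over the other cells,
$$|\hat b_j-b_j|\le O_p(1)\,n_j^{-1}\big\{(\hat Q|u^2-1|)_j+|(\hat Qu)_j-1|+|t_j|+\delta\big\}.$$
By Chernoff's bound, the number of respondents who end in $B_l$ is $O_p(n\nu_l)$ uniformly in $l$. Hence $\|\hat Q|u^2-1|\|_1=O_p(\|u^2-1\|_1)=O_p(\delta)$. Since $1/n_j\lesssim\delta^2$, we obtain $\|\hat b-b\|_1=O_p(\delta^3)$.

Next, $e_j=(\sum_{i\in j}\xi_i-1)/(N_j+1)+O(1/J)$. Thus, uniformly in $j$,
$$z_je_j-b_j=(n_jq_j)^{-2}\sum_{i,i'\in j,\ i\ne i'}\zeta_i\xi_{i'}+O_p(\delta^3).$$
We have $\mathbb E_j\zeta=0$ and $\mathbb E_j\xi=O(1/J)=O(n_j^{-1/2})$. The leading terms on the right are therefore independent and centered, with variance $O(n_j^{-2})$. For bounded nonrandom $\beta$, this gives
$$\langle\beta,ze-b\rangle=O_p(\sqrt J/n+\delta^3).\tag{15}$$

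**Step 5: Linearization.** Define the bounded nonrandom vectors
$$\beta_j=\Pr(Y_0\in B_j)\,\mathbb E_j[R\omega]/\nu_j,\qquad \alpha=(I+H)^*M^*\beta,$$
where the star denotes the adjoint. The $\beta_j$ are bounded away from zero, and $N_j/n=\nu_j\{\beta_j+O_p(\delta)\}$ uniformly. By Step 4, $\|t+\hat b-z\|_1=O_p(\delta^2)$. Using (14), (15) and (c), and then (12) and (c),
$$\sum_j\frac{N_j}n(t_j+\hat b_j-z_j)=\langle\beta,Ms\rangle+o_p(n^{-1/2})=\langle\alpha,e\rangle+o_p(n^{-1/2}).$$
Also,
$$\sum_j\frac{N_j}nz_j=\mathbb P_n\zeta-n^{-1}\sum_jz_j=\mathbb P_n\zeta+O_p(\delta^3).$$

Let $\bar\xi_j=\sum_{i\in j}\xi_i/(n\nu_j\beta_j)$. The differences $e_j-\bar\xi_j$ are independent with mean $O(1/J)$. Up to additive constants, they equal
$$\bar\xi_j\Big(\frac{n\nu_j\beta_j}{N_j+1}-1\Big)-\frac1{N_j+1}.$$
The two factors in the product have fourth moments $O(n_j^{-2})$ and $O(\delta^4)$, so the variance is $O(\delta^2/n_j)$. Hence $\langle\alpha,e\rangle=\mathbb P_n[(\alpha/\beta)(Y_0)\,\xi]+o_p(n^{-1/2})$.

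Collecting terms and putting $\bar h=\mu-\alpha/\beta$, we obtain
$$\tilde\theta=\mathbb P_n\bar\Gamma+o_p(n^{-1/2}),\qquad \bar\Gamma=\bar h(Y_0)+R(1+\omega)\{\Delta Y-\bar h(Y_0)\}.$$

**Step 6: The limit.** We now stop conditioning on the starting cells. Since $\bar h$ is bounded, (10) gives $\mathbb E\bar\Gamma=\theta+O(1/J)$. It remains to show that $\|\bar h-h\|\to0$.

For a step function $x$, take $(c,s)$ from Lemma 1 applied to $Q$, and put $\ell_x=c+s(Y_1)-s(Y_0)$. By the definition of $\alpha$,
$$\mathbb E[R\omega(\Delta Y-\bar h)\ell_x]=\langle\beta,Ms\rangle-\langle\alpha,x\rangle=0.$$
Let $h^\circ$ be the cellwise $\nu$-average of $h$. Then $\|h^\circ-h\|\to0$, because cellwise averaging is a contraction that converges on the dense class of functions of bounded variation. The last display gives
$$\langle\beta(\bar h-h^\circ),x\rangle=-\mathbb E[R\omega(\Delta Y-h^\circ)\ell_x].$$
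By (6), (10) and the Cauchy–Schwarz inequality, the right side is $o(1)\|x\|$ uniformly in $x$. Taking $x=\bar h-h^\circ$ shows that $\|\bar h-h^\circ\|\to0$.

Thus $\mathbb E(\bar\Gamma-\Gamma)^2\to0$ and $\mathbb E(\bar\Gamma-\Gamma)=o(n^{-1/2})$. Chebyshev's inequality gives (9). ∎
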